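\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\def\fF{\mathbb{F}}
\def\cY{\mathcal{Y}}
\def\cW{\mathcal{W}}

\title{Polynomial Gap to Capacity over Arbitrarily Varying Binary Symmetric Channels under Maximal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Coding with a fixed mismatched metric is studied over channels that change from letter to letter in a way that may depend on the transmitted codeword. The channels range over the convex class obtained by lowering the conditional error probabilities of a symmetric binary-input channel with positive transition probabilities. The binary symmetric channels with crossover probability at most $p$, where $0<p<1/2$, form such a class. It is shown that deterministic codes achieve the capacity under the maximal error criterion with blocklength, encoding complexity and decoding complexity polynomial in the inverse gap to capacity. The codes are nonlinear, contain polar codes as a component, and are produced by a randomized construction.
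\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} reach rates within $\epsilon$ of the capacity of a symmetric binary discrete memoryless channel (B-DMC) with blocklength and complexity polynomial in $1/\epsilon$ \cite{gx,hau}. This sets them apart from concatenated codes \cite{forney}, whose exhaustive inner decoder needs time exponential in $1/\epsilon^2$. The guarantee rests on a model of the channel, which enters both the information set and the successive cancellation decoder (SCD).

Either dependence can be removed when the channel is unknown but constant. Alsan \cite{alsan} considered convex classes of symmetric channels, and more generally the one-sided classes of \cite{az}. She showed that the SCD designed for the worst channel achieves the compound capacity, provided the information set is adapted to the true channel. Hassani and Urbanke \cite{hu} and \c{S}a\c{s}o\u{g}lu and Wang \cite{sw} built encoders that need no channel knowledge when the decoder has it. As noted in \cite{alsan}, universality in the sense of Lapidoth and Narayan \cite{ln} asks for more than either result. A constant channel can at least be estimated from pilots. This is no longer possible when the channel moves inside the class from one letter to the next, as in the following example.

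\begin{example}\label{ex:bsc}
All that is known about a binary channel is that it flips the bits independently, each with probability at most $p<1/2$. We want a code that is reliable for every message and for every choice of the probabilities $p_1,\ldots,p_N\in[0,p]$. Equivalently, an adversary who knows the code and the codeword chooses the $p_i$. The capacity of this arbitrarily varying channel is that of the binary symmetric channel (BSC) with crossover probability $p$ \cite{aw}.
\end{example}

Removing an error never harms a minimum distance decoder, so concatenated codes achieve capacity in Example \ref{ex:bsc} at their usual exponential cost. The SCD lacks this monotonicity: in the minus transformation, correcting one of two wrong inputs turns a right output into a wrong one. Polar codes for non-stationary channels \cite{at,mahdavifar} require the channel sequence to be known. The efficient codes of Guruswami and Smith \cite{gs} for additive errors require the errors to be chosen without knowledge of the encoder's random bits or of a random message. We know of no earlier code for Example \ref{ex:bsc} whose complexity is polynomial in $1/\epsilon$.

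This paper provides such a code. Let $V$ be a symmetric B-DMC with positive transition probabilities, and let $\cW_V$ be the class obtained by lowering its conditional error probabilities (Definition \ref{def:class}). Theorem \ref{thm:main} gives deterministic codes of length $N$ and rate at least $I(V)-N^{-c}$, where $c>0$ is an absolute constant. They are encoded and decoded in polynomial time, and their error probability is at most $e^{-N^c}$ for every message and every sequence of channels from $\cW_V$. The codes are found by random sampling. The theorem does not cover all one-sided classes.

The difficulty lies in the order of the quantifiers. For a fixed message and channel sequence, a random interleaver makes the channel look stationary. To fix the interleaver once and for all, one would need a union bound over exponentially many messages and sequences, and an interleaver fails too often for this. We use an ensemble in which each random choice has only a polynomially small influence on the error probability. The union bound then goes through, as in the existence proofs of \cite{ahlswede,ck}, and decoding remains efficient.

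In our ensemble, the codeword consists of short blocks, each taken from a list of random words. The message deletes words from the lists over many rounds, and the transmitted words are among the survivors. The decoder scores a hypothesis about a round by the posterior mass, computed under $V$, that it would delete. Which false hypotheses remain plausible is decided by the channel noise, which the adversary does not know. A polar code then resolves the remaining ambiguity.

Section \ref{sec:pre} defines the channel class and collects the tools. Section \ref{sec:res} describes the code and proves Theorems \ref{thm:core} and \ref{thm:main}. Section \ref{sec:dis} discusses the construction and its limits.

\section{Preliminaries}\label{sec:pre}
Logarithms are natural and alphabets are finite. For a B-DMC $W$ with uniform input $X$ and output $Y\in\cY$, let $q_W$ be the law of $Y$, and let $\Delta_W(y)$ be the posterior probability of $0$ minus that of $1$. We write $I(W)$ for the mutual information and $Z(W)$ for the Bhattacharyya parameter. The mismatched information used in \cite{alsan} is $I(W,V)=\Expt\log(1+(-1)^X\Delta_V(Y))$. By the nonnegativity of relative entropy,
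\begin{equation}\label{eq:var}
I(W)\geq\Expt\log\bigl(1+(-1)^X\Delta(Y)\bigr)
\end{equation}
for every function $\Delta\colon\cY\to(-1,1)$.

Throughout, $V$ is a B-DMC that is symmetric under an involution $\pi$ of $\cY$, has positive transition probabilities, and has $I\triangleq I(V)>0$. Thus $I<\log2$ and $0<Z(V)<1$.

\begin{definition}\label{def:class}
The class $\cW_V$ consists of the B-DMCs $W$ that are symmetric under $\pi$ and satisfy, for all $y$,
\begin{equation}
q_W(y)=q_V(y),\qquad \Delta_W(y)\Delta_V(y)\geq\Delta_V(y)^2.
\end{equation}
The \emph{maximal error probability} of a code of length $N$ is its largest error probability over all messages and all product channels $W_1\times\cdots\times W_N$ with $W_i\in\cW_V$.
\end{definition}

The class is convex and $V$ minimizes $I(W)$ over it. When $V$ is a BSC, we recover Example \ref{ex:bsc}. No rate above $I$ is achievable, because the constant sequence $V$ is allowed. Since $\cW_V$ is a product of intervals, it has at most $2^{|\cY|}$ extreme points. Expectations are affine in each $W_i$, so only sequences of extreme channels need to be considered.

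As is customary for the SCD, complexity is counted in elementary operations on real numbers.

\begin{lemma}\label{lem:couple}
Send $x\in\fF_2^\ell$ over $W_1,\ldots,W_\ell\in\cW_V$, and put $\lambda(x')=\prod_iV(Y_i|x'_i)/q_V(Y_i)$. Let $X_1,X_2,\ldots$ be independent uniform words, independent of the output.
\begin{enumerate}
\item Given the output, each $\lambda(X_a)$ has mean $1$. The vector $(\lambda(x),\lambda(X_1),\lambda(X_2),\ldots)$ can be coupled with the corresponding vector for $W_i\equiv V$, whose law does not depend on $x$, so that its first entry is at least as large and its other entries are the same.
\item If $x'$ is at Hamming distance $k$ from $x$, then $\Expt\sqrt{\lambda(x')/\lambda(x)}\leq Z(V)^k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The law of the unordered pair $\{Y_i,\pi Y_i\}$ depends neither on $x$ nor on $W_i$. Condition on these pairs. The $i$th factor of a likelihood $\lambda$ is $1\pm|\Delta_V(Y_i)|$. For the words $X_a$, the signs are uniform and independent of everything else. For $x$, the signs are independent, and when $\Delta_V(Y_i)\neq0$ the plus sign has probability $(1+|\Delta_{W_i}(Y_i)|)/2$. This is smallest for $W_i=V$, which proves the first claim. The same comparison bounds each of the $k$ nontrivial factors in the second claim by its value $Z(V)$ under $V$.
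\end{IEEEproof}

We need the speed of polarization in the following form, which is uniform in the channel.

\begin{proposition}[\cite{gx}]\label{prop:gx}
There is an absolute constant $\varrho<1$ such that, for every symmetric B-DMC $Q$ and every power of two $P$, the Bhattacharyya parameters $Z_1,\ldots,Z_P$ of the synthetic channels satisfy
\begin{equation}
\frac1P\sum_i\sqrt{Z_i(1-Z_i)}\leq\varrho^{\log_2P}.
\end{equation}
\end{proposition}

The synthetic informations average to $I(Q)$, and each is at most $\sqrt{1-Z_i^2}\,\log2$ \cite{arikan}. Splitting the indices at $Z_i=\nu^2$ and $Z_i=1-\nu^4$ therefore gives an absolute constant $c_0\geq3$ such that, for $0<\nu\leq1/4$ and $P\geq\nu^{-c_0}$,
\begin{equation}\label{eq:good}
|\{i:Z_i\leq\nu^2\}|\geq\bigl(I(Q)/\log2-\nu\bigr)P.
\end{equation}

The last tool is a form of Bernstein's inequality for martingales; see \cite{freedman}.

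\begin{lemma}\label{lem:infl}
Let $\xi_1,\ldots,\xi_k$ be independent, each taking values in a set that contains a null symbol. Let $\Phi$ be a bounded function of them. Suppose that replacing the $i$th argument $\xi$ by the null symbol changes $\Phi$ by at most $g_i(\xi)$, whatever the other arguments. If $g_i(\xi_i)\leq g$ always and $\sum_i\Expt g_i(\xi_i)^2\leq g$, then for $0<x\leq1$,
\begin{equation}
\Prob[\Phi\geq\Expt\Phi+x]\leq e^{-x^2/(4g)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given $\xi_1,\ldots,\xi_{i-1}$, the $i$th Doob martingale difference has the form $\psi(\xi_i)-\Expt\psi(\xi_i)$ with $|\psi|\leq g_i$. It is thus bounded by $2g$ and has conditional variance at most $\Expt g_i(\xi_i)^2$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, we get $\Expt e^{s(\Phi-\Expt\Phi)}\leq e^{s^2g}$ for $0\leq s\leq1/(2g)$. Apply Markov's inequality with $s=x/(2g)$.
\end{IEEEproof}

We call $g_i$ the \emph{influence} of $\xi_i$.

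\section{Results}\label{sec:res}
We begin with the polar component. A \emph{score channel} has an input $u\in\fF_2^b$ and outputs a vector $\Lambda$ of positive numbers indexed by $\fF_2^b$, such that the law of $(\Lambda(u+v))_v$ does not depend on $u$. Its \emph{mismatched information} is the analogue of $I(W,V)$:
\begin{equation}\label{eq:score}
\Expt\log\frac{2^b\Lambda(u)}{\sum_v\Lambda(v)}.
\end{equation}
The next proposition combines multilevel coding \cite{ih}, pilots, and the Reed--Solomon staircase of \cite{hu}.

\begin{proposition}\label{prop:outer}
There is an absolute constant $c_1$ with the following property. For sufficiently small $\gamma>0$ and $b\leq1/\gamma$, there is a length $K\in[1/\gamma,\gamma^{-c_1}]$ such that, for every $R\in[\gamma,b\log2]$, some code of length $K$ over $\fF_2^b$ has rate in $[R-\gamma,R]$ and has error probability at most $\gamma$ for every codeword and every memoryless score channel of mismatched information at least $R$. The encoder and decoder do not depend on the channel, and their complexity is polynomial in $K$ and $2^b$.
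\end{proposition}
\begin{IEEEproof}
Put $\nu=\lceil1/\gamma\rceil^{-4}$, and let $P$ be the smallest power of two above $\nu^{-c_0}$. Normalize $\Lambda$ to a probability vector and condition it on the true bits $u_1,\ldots,u_{i-1}$. Let $\Delta_i$ be the resulting probability that bit $i$ is $0$ minus the probability that it is $1$. Round $\Delta_i$ toward zero to a multiple $\hat\Delta_i$ of $\nu$, so that $|\hat\Delta_i|\leq1-\nu$.

The law of $(-1)^{u_i}\hat\Delta_i$ does not depend on $u$. Hence $u_i\mapsto\hat\Delta_i$ is a symmetric B-DMC $Q_i$. The terms $\log(1+(-1)^{u_i}\Delta_i)$ sum to the logarithm in \eqref{eq:score}, and rounding lowers each by at most $\nu$.

First send $P^5$ zero symbols, and let $\hat Q_i$ be the symmetric channel defined by the empirical law of $\hat\Delta_i$. By Hoeffding's inequality, except with probability $\gamma/2$, all frequencies are accurate to $P^{-2}$. Each $\hat Q_i$ is then within $\nu/P$ of $Q_i$ in total variation, and \eqref{eq:var} gives $\sum_iI(\hat Q_i)\geq R-2b\nu$. Condition on such pilots.

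A polar block consists of $P$ symbols, with the polar transform applied to each of the $b$ bit levels. Its $L=bP$ transformed bits are decoded level by level with the SCDs of the $\hat Q_i$. A bit is declared if its posterior probability is at least $1-\nu$, and is erased otherwise. By \eqref{eq:good}, at least $RP/\log2-4\nu L$ indices are good, meaning that their parameter is at most $\nu^2$.

Suppose the earlier bits are supplied correctly. Under $\hat Q_i$, any bit is declared wrongly with probability at most $\nu$, and a good bit is erased with probability at most $\nu$. By symmetry these probabilities do not depend on the input. Under $Q_i$ they are at most $2\nu$.

Let $f=\lceil\log_2L\rceil$. A strand consists of $f$ polar blocks, read in parallel as $L$ symbols of $\fF_{2^f}$. A symbol is erased if one of its bits is. Take $P^6$ strands and place symbol $i$ of strand $k$ in column $k+i-1$. Columns with fewer than $L$ symbols are set to zero. Each other column is a Reed--Solomon codeword of dimension $\lfloor RP/\log2-11f\nu L\rfloor$. The columns are decoded in order.

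A full column contains each index once, and its symbols come from independent strands. The number of its erasures plus twice the number of its errors has mean at most $L-RP/\log2+10f\nu L$. By Hoeffding's inequality, the column fails with probability at most $e^{-\nu^2L/2}\leq e^{-1/(2\nu)}$. The sum over the columns is below $\gamma/2$. The length is $K=P^5+fP^7$. The rate is at most $R$, and at least $(1-2P^{-2})(R-11f\nu b-1/P)\geq R-\gamma$.
\end{IEEEproof}

We now fix the parameters. Let $\sigma>0$ be the minimum of $1$ and half the standard deviation of $\log(V(Y|X)/q_V(Y))$ under $V$. Choose $d\in(0,1/2)$ with binary entropy $h(d)\leq(\log2-I)/3$, and put
\begin{equation*}
\kappa=\min\Bigl\{\frac{\sigma^2}{1600},\ \frac I2,\ \frac{\log2-I}3,\ \frac d4\log\frac1{Z(V)}\Bigr\}.
\end{equation*}
For a constant $C$ and a small $\epsilon>0$, define
\begin{align*}
\ell&=\lceil C\log(1/\epsilon)\rceil,&\omega&=\kappa\ell,&\gamma&=\epsilon^4,\\
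A&=\lceil e^{\ell I+\omega}\rceil,&T&=\lceil1/\epsilon\rceil,&\eta&=2\omega/T,\\
\beta&=e^{-\eta},&M_t&=A\beta^t,&\theta&=\omega^{-1/2},\\
D&=\lceil\kappa\sqrt\ell\,\rceil,&B&=\lfloor e^\omega\rfloor,&\tau&=e^{-5D\omega}.
\end{align*}
Apply Proposition \ref{prop:outer} with this $\gamma$ and with
\begin{align}
b&=\lceil(1+\sqrt\kappa)\omega/\log2\rceil,\nonumber\\
R&=D\omega-(D-1)\log B-\epsilon\ell^3=\omega+o(1).\label{eq:R}
\end{align}
We call the result the \emph{outer code}; its length is $K$. Define $\delta$ by $(1-\delta)^K=\beta$, and put $n=T^2KD\ell$.

All estimates below hold for sufficiently small $\epsilon$, with $V$ and $C$ fixed. In particular, $\epsilon^{-4}\leq n\leq\epsilon^{-3-4c_1}$ and
\begin{equation}\label{eq:delta}
\eta(1-2\eta)\leq\beta K\delta\leq K\delta\leq\eta\leq2(1-\beta),\quad 1-\beta\geq\epsilon.
\end{equation}
A quantity is \emph{negligible} if it is at most $n^{O(1)}e^{-c'\ell}$, where the exponent of $n$ is absolute and $c'>0$ depends only on $V$. Finitely many such bounds occur. We choose $C=C(V)$ so large that each is at most $n^{-5}$.

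Consider next a single block. A \emph{list} is an indexed family of words of length $\ell$. One of them is transmitted and is called true; the others are false. Given the output, let $w$ be the probability vector on the list proportional to $\lambda$. Let $\alpha$ be the weight of the true word and $e^\iota$ its likelihood $\lambda$. Let $S$ contain each false index independently with probability $\delta$, and define
\begin{align*}
\varphi_1&=K\,\Expt_S\bigl[-\log(1-\beta w(S))\bigr],\\
\varphi_2&=K\,\Expt_S\bigl[-\log(1-\beta w(S))-\beta w(S)\bigr],\\
\varphi_3&=K\,\Expt_S\bigl[(1-\beta w(S))^{-1}-1\bigr],\\
\varphi_4&=(1-\beta\alpha)^\theta,\qquad\varphi_5=1-\alpha.
\end{align*}
Each $\varphi_i$ is nonincreasing in $\iota$ when the false likelihoods are fixed. The three integrands are at most $w(S)/(1-\beta)$ and have derivatives at most $(1-\beta)^{-2}$. Deleting a false index $a$ moves $w$ by $2w(a)$ in $\ell_1$ norm. So \eqref{eq:delta} shows that $0\leq\varphi_i\leq2$, and that
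\begin{equation}\label{eq:lip}
\text{deleting $a$ changes $\varphi_i$ by at most $4w(a)/\epsilon$.}
\end{equation}

A \emph{random list of age $t$} is formed from $A$ independent uniform words by keeping the true one, and keeping each false one independently with probability $\beta^t$. Let $f_i(t)$ be the mean of $\varphi_i$ for this list under $V$. By Lemma \ref{lem:couple}, the mean under any channel sequence from $\cW_V$ is at most $f_i(t)$.

Let $\Gamma=\iota-\Xi/\theta$, where $\iota$ has its law under $V$ and $\Xi$ is an independent standard exponential variable. Put
\begin{align*}
z_t&=\min\{1,\ \Prob[\Gamma\leq\log M_t]+1/\ell\},\\
r_k&=K\delta\sum_{t<T}(1-z_t^k),\qquad k=1,2,
\end{align*}
where ages start at $0$.

\begin{lemma}\label{lem:block}
Let $(m_1,m_2,m_3)=(\omega,2\log\ell,3\omega)$. Then $\sum_{t<T}f_i(t)\leq m_i+n^{-5}$ for $i=1,2,3$. Also, $f_4(t)\leq\Prob[\Gamma\leq\log M_t]+1/(2\ell)$, the value $f_5(T)$ is negligible, and
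\begin{equation}\label{eq:r}
r_1\geq\omega-2\sqrt\omega,\qquad r_2\geq\omega+\sigma\sqrt\ell-2\sqrt\omega.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\Expt\iota=\ell I$ and $|\iota|=O(\ell)$. By Hoeffding's inequality, $\Prob[|\iota-\ell I|>\omega/2]$ is negligible.

For $f_1$, thin the list in $KT$ steps, each deleting a fresh copy of $S$. Let $\Sigma_x$ be the total likelihood and $w_x$ the weight vector after $x$ steps. If $tK\leq x<(t+1)K$, the mean of $w_x(S)$ given $w_{tK}$ and $S$ is at least $\beta w_{tK}(S)$. Indeed, each word survives with probability at least $\beta$, and the weights of survivors only increase. Jensen's inequality gives
\begin{equation*}
\Expt\log(\Sigma_x/\Sigma_{x+1})=\Expt[-\log(1-w_x(S))]\geq f_1(t)/K.
\end{equation*}
Sum over $x$ and use $\Sigma_{KT}\geq e^\iota$ to obtain
\begin{equation*}
\sum_{t<T}f_1(t)\leq\Expt\log(e^\iota+A)-\ell I.
\end{equation*}
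The right side exceeds $\omega$ by a negligible amount.

For $f_2$, we use the threshold argument of \cite{vh}. The law of the words and the output has density $e^\iota$ with respect to the law under which they are independent. Under the latter, a list of size $k$ has $\Expt\alpha=1/k$ by exchangeability. The reciprocal of the list size has mean at most $1/M_t$. Hence, at age $t$,
\begin{equation*}
\Expt\alpha\leq\Prob[\iota>\log(M_t/\ell)]+1/\ell.
\end{equation*}
Since $\log M_t=\log M_T+\eta(T-t)$, it follows that
\begin{align*}
\eta\sum_{t<T}\Expt\alpha&\leq\Expt(\iota-\log M_T+\log\ell)^++2\kappa\\
&\leq\omega+\log\ell+1.
\end{align*}
Now use $f_2=f_1-\beta K\delta\,\Expt(1-\alpha)$ together with \eqref{eq:delta}. The sum of the $f_2(t)$ is at most $\log\ell+1+o(1)$.

For $f_3$, hide the position of the true word by shuffling the list. Its posterior is then $w$. Given the words and the output, the law of $S$ has density $(1-w(S))/(1-\delta)$ with respect to a set that contains every index independently with probability $\delta$. Thus $\Expt(1-w(S))^{-1}\leq1/(1-\delta)$, and the sum of the $f_3(t)$ is at most $TK\delta/(1-\delta)\leq3\omega$.

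For $f_4$ and $f_5$, the false likelihoods have total conditional mean at most $M_t$. Jensen's inequality gives
\begin{equation*}
\Expt(1-\alpha)^\theta\leq\Expt\min\{1,M_te^{-\iota}\}^\theta=\Prob[\Gamma\leq\log M_t].
\end{equation*}
Moreover, $\varphi_4\leq(1-\beta)^\theta+(1-\alpha)^\theta$, and $(1-\beta)^\theta=e^{-\Omega(\sqrt\ell)}\leq1/(2\ell)$. Similarly, $f_5(T)\leq\Expt\min\{1,M_Te^{-\iota}\}$, which is negligible.

Finally, let $\Gamma_k$ be the maximum of $k$ independent copies of $\Gamma$. Then $1-z_t^k\geq\Prob[\Gamma_k>\log M_t]-2/\ell$, so
\begin{align*}
r_k&\geq\Expt\min\{\Gamma_k-\log M_T,2\omega\}-O(1)\\
&\geq\Expt\Gamma_k-\ell I+\omega-O(1).
\end{align*}
We have $\Expt\Gamma_1=\ell I-\sqrt\omega$. To bound $\Gamma_2$, select the copy with the larger $\iota$. The maximum of two independent standard normal variables has mean $1/\sqrt\pi>1/2$. The central limit theorem, with bounded second moments, therefore gives $\Expt\Gamma_2\geq\ell I+\sigma\sqrt\ell-\sqrt\omega$. This proves \eqref{eq:r}.
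\end{IEEEproof}

The gain $\sigma\sqrt\ell$ in \eqref{eq:r} arises because the age at which a true word becomes recognizable depends on the noise. It is what will make the influences small.

We can now describe the code. The $n$ channel uses form $T^2KD$ blocks of length $\ell$. The blocks are divided into $T^2$ \emph{cohorts}, and each cohort into $D$ \emph{groups} of $K$ blocks. There are $T^2+T-1$ \emph{rounds}. Cohort $k$ is active in rounds $k,\ldots,k+T-1$, and has age $t$ in round $k+t$. Rounds $T,\ldots,T^2$ are \emph{full}: each has one active cohort of every age $t<T$.

A round has $K$ \emph{layers}, and a layer has $2^b$ trellises indexed by $\fF_2^b$. A trellis has one vertex at each of the depths $0$ and $D$, and $B$ vertices at each intermediate depth. Its stage $i$ consists of all edges from depth $i-1$ to depth $i$. Two paths that differ at $k\geq1$ depths differ in at least $k+1$ stages.

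A \emph{table} consists of the following independent random choices.
\begin{itemize}
\item Each block $j$ has $A$ uniform words, indexed by $a$, and a uniform ordering of these indices.
\item Each edge $e$ of stage $i$ has a set $S_e$ of pairs $(j,a)$, where $j$ ranges over the blocks in group $i$ of the active cohorts. Each pair is included with probability $\delta$.
\end{itemize}

For each full round, a \emph{message} specifies an outer codeword, which selects one trellis in each layer, and a path in each selected trellis. In the other rounds these selections are fixed. The message also specifies, for each block, a number between $1$ and $M=\lceil(1-1/(2n))M_T\rceil$.

The selected paths and their edges are called true, and all others false. In each round, the pairs in the sets of the true edges are deleted. The list of block $j$ at age $t$ consists of the words remaining after its first $t$ active rounds. The encoder sends the word whose rank in the final list, of age $T$, is the number specified for that block. Call its index $a_j$.

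The decoder processes the rounds in order. From its earlier decisions it forms the current lists and their weight vectors $w_j$, giving weight zero to deleted words. It assigns to a path the score
\begin{equation}\label{eq:path}
\prod_{e\text{ on the path}}\ \prod_j\bigl(1-\beta w_j(S_e)\bigr),
\end{equation}
where $w_j(S_e)$ is the total weight of the indices $a$ with $(j,a)\in S_e$. The score $\Lambda$ of a trellis is the maximum of $\tau$ and its path scores, computed by the Viterbi algorithm \cite{viterbi}. Each $\log\Lambda$ is rounded to $\gamma\lfloor\gamma^{-1}\log\Lambda+U\rfloor$, with an independent $U$ uniform on $[0,1]$. This randomness will be removed later.

The outer decoder receives the rounded scores and selects a trellis in each layer. In each of these, the path of highest score is chosen. After the last round, the decoder chooses the most likely word in each final list and reads its rank.

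The encoder will use a table only if it passes a test that does not involve the channel sequence. Fix a message. Let $\bar\varphi_i(j,t)$ be the mean of $\varphi_i$ for the actual list of block $j$ at age $t$, maximized over channel sequences in $\cW_V^\ell$. In a full round, write $t_j$ for the age of block $j$. Define the \emph{weight} of a trellis by
\begin{equation}\label{eq:rho}
\rho=\tau^{-\theta}\sum_{\text{false paths}}\ \prod_{e\text{ on the path}}\ \prod_{j:(j,a_j)\in S_e}z_{t_j}.
\end{equation}

\begin{definition}
A table is \emph{admissible} for the message if the following hold.
\begin{enumerate}
\item[(A1)] Every final list has at least $M$ words.
\item[(A2)] In every block, all $A-1$ false words are at distance at least $d\ell$ from the true word.
\item[(A3)] In every full round and for $i=1,2,3$, the active blocks satisfy $K^{-1}\sum_j\bar\varphi_i(j,t_j)\leq Dm_i+\epsilon$.
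\item[(A4)] For all $j$ and $t<T$, we have $\bar\varphi_4(j,t)\leq z_t$ and $\bar\varphi_5(j,T)\leq2n^{-2}$.
\item[(A5)] Every trellis of a full round has $\rho\leq\rho_0\triangleq e^{-\sigma\omega/8}$.
\end{enumerate}
\end{definition}

The analysis uses a \emph{planted law} $\Prob^*$. Under it, the indices $a_j$ are drawn independently and uniformly first. The words and sets are then drawn as before, except that $(j,a_j)$ is excluded from the sets of the true edges. Each list at age $t$ is now exactly a random list of age $t$.

Consider a configuration of words, sets and indices $a_j$ in which every $a_j$ survives. Its planted probability is the probability of the words and sets times $\prod_jM_T^{-1}$. If (A1) holds, its actual probability is obtained by replacing each $M_T$ by the size of the final list. Since $(1-1/(2n))^{-n}\leq2$, every event $\mathcal E$ concerning these variables satisfies
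\begin{equation}\label{eq:plant}
\Prob[\mathcal E\text{ and (A1)}]\leq2\,\Prob^*[\mathcal E].
\end{equation}

\begin{lemma}\label{lem:rho}
Consider a layer of a full round under $\Prob^*$. The selected trellis has $\Expt^*\rho\leq e^{-\sigma\omega/2}$. The sum of $\Expt^*\rho^2$ over the other trellises is also at most $e^{-\sigma\omega/2}$.
\end{lemma}
\begin{IEEEproof}
The innermost products in \eqref{eq:rho} are independent across edges and lie in $[0,1]$. On a true edge the product is $1$. On a false edge its $k$th moment, for $k=1,2$, is
\begin{equation*}
\prod_{t<T}\bigl(1-\delta(1-z_t^k)\bigr)^K\leq e^{-r_k}.
\end{equation*}
Note that $\tau^{-\theta}=e^{5D\sqrt\omega}$, that $D\sqrt\omega=(\sqrt\kappa+o(1))\omega$, and that $D\sqrt\ell\geq\omega$.

In the selected trellis, classify the false paths by the set of $k$ depths at which they differ from the true path. By \eqref{eq:r},
\begin{equation*}
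\Expt^*\rho\leq\tau^{-\theta}2^D\max_{1\leq k<D}B^ke^{-(k+1)r_1}\leq2^De^{-\omega+7D\sqrt\omega}.
\end{equation*}

In any other trellis, expand $\rho^2$ over pairs of paths. Apart from the factor $\tau^{-2\theta}$, the identical pairs contribute at most
\begin{equation*}
B^{D-1}e^{-Dr_2}\leq e^{-(1+\sigma)\omega+2D\sqrt\omega}.
\end{equation*}
A pair differing at $k\geq1$ depths uses at least $D+k+1$ distinct edges. These pairs contribute at most
\begin{equation*}
2^D\max_{1\leq k<D}B^{D-1+k}e^{-(D+k+1)r_1}\leq2^De^{-2\omega+4D\sqrt\omega}.
\end{equation*}
Multiplying by $2^b\tau^{-2\theta}$ gives a total of at most $\exp(-(\sigma-15\sqrt\kappa-o(1))\omega)$. Both claims follow from $\sqrt\kappa\leq\sigma/40$ and $\sigma\leq1$.
\end{IEEEproof}

\begin{proposition}\label{prop:adm}
For each message, a table is admissible with probability at least $1/2$. This remains true with $\epsilon/2$ in place of $\epsilon$ in (A3).
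\end{proposition}
\begin{IEEEproof}
By Chebyshev's inequality, (A1) fails with probability at most $4n^3/M_T$, which is negligible. By \eqref{eq:plant}, it suffices to show that the other conditions fail with probability $o(1)$ under $\Prob^*$.

Condition (A2) fails with probability at most $nAe^{-\ell(\log2-h(d))}$. By Lemma \ref{lem:rho} and Markov's inequality, (A5) fails with probability at most $2e^{-\sigma\omega/4}$ per layer. Both bounds are negligible.

For (A3) and (A4), fix a block, its true word, an age $t\leq T$, a function $\varphi_i$, and a sequence of $\ell$ extreme channels. For a false index $a$, let $\xi_a$ be its word if that word is in the list and is at distance at least $d\ell$ from the true word. Otherwise let $\xi_a$ be null. These variables are independent. Let $\mathcal T=\{\iota\geq\ell I-\omega/2\}$. Let $\Phi$ be the mean over the noise of $\varphi_i\mathbf1_{\mathcal T}$, for the list consisting of the true word and the non-null $\xi_a$.

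By \eqref{eq:lip}, a non-null $\xi_a$ has influence
\begin{equation*}
g_a=(4/\epsilon)\,\Expt\bigl[\min\{1,\lambda(\xi_a)e^{-\iota}\}\mathbf1_{\mathcal T}\bigr].
\end{equation*}
Lemma \ref{lem:couple} gives
\begin{align*}
g_a&\leq(4/\epsilon)Z(V)^{d\ell}\leq(4/\epsilon)e^{-4\omega},\\
\textstyle\sum_a\Expt^*g_a&\leq(4/\epsilon)Ae^{-\ell I+\omega/2}\leq(8/\epsilon)e^{3\omega/2}.
\end{align*}
The first bound and the product of the two are negligible, so Lemma \ref{lem:infl} applies with $g=n^{-5}$.

The complement of $\mathcal T$ has negligible probability by Lemma \ref{lem:couple}. Also, $\Expt^*\Phi$ exceeds $f_i(t)$ by at most twice the probability that (A2) fails. Take $x=n^{-2}/2$ in Lemma \ref{lem:infl}, and a union bound over the $e^{O(\ell)}$ blocks, ages, functions and sequences. Except with probability $e^{O(\ell)-n/16}$, condition (A2) implies
\begin{equation*}
\bar\varphi_i(j,t)\leq f_i(t)+n^{-2}\quad\text{for all }i,j,t.
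\end{equation*}
A full round has $KD$ active blocks of each age. Lemma \ref{lem:block} now gives (A4), and (A3) with $\epsilon/2$.
\end{IEEEproof}

The next proposition is the central estimate. Its bound is small enough to be summed over all messages and channel sequences.

\begin{proposition}\label{prop:rel}
Fix a message and a sequence in $\cW_V^n$. The probability that a table is admissible and yet has decoding error probability above $11\epsilon^2$ is at most $2T^2e^{-n^2}$.
\end{proposition}
\begin{IEEEproof}
Work under $\Prob^*$. Fix a full round and give the decoder the correct current lists. Condition on the words, the indices $a_j$, and the sets of the earlier rounds. We may assume (A2), (A3) for this round, and $\bar\varphi_4(j,t_j)\leq z_{t_j}$ for the active blocks, since these depend only on the conditioning.

A path's score is at most the product of $1-\beta\alpha_j$ over the blocks whose true pairs $(j,a_j)$ lie in its sets. Different stages involve different blocks, and the noise is independent across blocks. Markov's inequality with exponent $\theta$ therefore gives, for any fixed trellis,
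\begin{equation}\label{eq:relevant}
\Prob_{\rm noise}[\text{some false path has score}\geq\tau]\leq\rho.
\end{equation}

Let $\Lambda^*$ be the score of the true path of a layer. Define an \emph{ideal round} by giving the selected trellis the score $\max\{\tau,\Lambda^*\}$ before rounding. The ideal round \emph{fails} if the outer decoder errs, or if a selected trellis has rounded score below $e\tau$. We bound this probability first on average over the sets of the round, and then for fixed sets.

\emph{The average.} By (A3) and Hoeffding's inequality, the channel output satisfies
\begin{equation}\label{eq:emp}
K^{-1}\sum_j\varphi_i(j)\leq Dm_i+2\epsilon,\qquad i=1,2,3,
\end{equation}
except with probability $3e^{-\epsilon^2K/(2DT)}\leq\gamma$. Here $\varphi_i(j)$ refers to the current list of the active block $j$.

Fix such an output. The sets of this round are independent of it. In each layer, the scores of the unselected trellises are i.i.d.\ and independent of $\Lambda^*$. The layers are independent and have the same law. They are thus $K$ uses of one memoryless score channel.

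The variable $\Lambda^*$ is a product of independent factors, one per active block. So \eqref{eq:emp} gives
\begin{align}
\Expt\log\Lambda^*&\geq-D\omega-2\epsilon,\label{eq:m1}\\
\log\Expt\Lambda^*-\Expt\log\Lambda^*&\leq2D\log\ell+2\epsilon=o(\omega),\label{eq:m2}\\
\Expt[1/\Lambda^*]&\leq e^{3D\omega+2\epsilon}.\label{eq:m3}
\end{align}
A path in an unselected trellis has mean score $(1-\beta\delta)^{KDT}$. Bounding the maximum by the sum and using \eqref{eq:delta}, such a trellis has mean score at most
\begin{equation*}
\mu=(1+\epsilon)B^{D-1}e^{-2D\omega(1-2\eta)}.
\end{equation*}
Put $F=\log(\Lambda^*/\mu)$. Since $\eta D\omega=O(\epsilon\ell^{5/2})$, equations \eqref{eq:R} and \eqref{eq:m1} give $\Expt F\geq R+2\epsilon$. Hence $F'=F-\Expt F+R+2\epsilon$ is at most $F$. By Jensen's inequality, the mismatched information before rounding is at least
\begin{align*}
\Expt\log\frac{2^b\Lambda^*}{\Lambda^*+2^b\mu}&\geq-\Expt\log(e^{-F'}+2^{-b})\\
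&\geq R+2\epsilon-2^{-b}\,\Expt e^{F'}.
\end{align*}
By \eqref{eq:m2}, the last term is at most $e^{-(\sqrt\kappa-o(1))\omega}$, which is negligible. Rounding costs at most $2\gamma$. The mismatched information is therefore at least $R$, and the outer decoder errs with probability at most $\gamma$.

By \eqref{eq:m3}, $\Prob[\Lambda^*\leq e^2\tau]\leq e^{-D\omega}$. In total, the average failure probability of the ideal round is at most $2\gamma+Ke^{-D\omega}$.

\emph{The fluctuation.} We use two kinds of independent variables. The first is the whole collection of sets of an unselected trellis, replaced by null if its weight exceeds $\rho_0$. A null trellis has score $\tau$. The second is the indicator that a given false pair $(j,a)$ belongs to the set of a given true edge, with $0$ as the null value.

Let $\Phi$ be the failure probability of the ideal round, over the noise and the rounding, as a function of these variables. By Lemma \ref{lem:rho}, some trellis is replaced with probability at most $Ke^{-\sigma\omega/4}$. Thus $\Expt^*\Phi\leq3\gamma$.

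By \eqref{eq:relevant}, a variable of the first kind has influence at most its weight, which is at most $\rho_0$. By Lemma \ref{lem:rho}, the mean squares of these influences sum to at most $Ke^{-\sigma\omega/2}$.

A variable of the second kind changes $\log\Lambda^*$ by at most $w_j(a)/\epsilon$. It therefore changes the rounded score with probability at most $w_j(a)/(\epsilon\gamma)$. By (A2) and Lemma \ref{lem:couple}, its influence is at most
\begin{equation*}
\Expt_{\rm noise}w_j(a)/(\epsilon\gamma)\leq e^{-4\omega}/(\epsilon\gamma).
\end{equation*}
Since each $w_j$ is a probability vector, these influences sum to at most $K^2DT/(\epsilon\gamma)$. Their maximum and the sum of their squares are thus negligible.

Lemma \ref{lem:infl}, with $g=n^{-5}$ and $x=\gamma\geq1/n$, now gives $\Prob^*[\Phi>4\gamma]\leq e^{-n^2}$.

\emph{The actual decoder.} Suppose the table is admissible and $\Phi\leq4\gamma$ in every full round. By (A5), no trellis is replaced. By \eqref{eq:relevant}, except with probability $K\rho_0\leq\gamma$, all false paths in the selected trellises of a round score below $\tau$. The actual round then agrees with the ideal one. If the ideal round does not fail, the selected trellises are identified and each has $\Lambda^*>\tau$, so the true paths are identified too.

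The final decision in a block is wrong only if $\alpha\leq1/2$. By (A4), this has probability at most $4n^{-2}$. Considering the first error bounds the total error probability by $5\gamma T^2+4/n\leq11\epsilon^2$. A union bound over the rounds and \eqref{eq:plant} complete the proof.
\end{IEEEproof}

We can now state the two main theorems.

\begin{theorem}\label{thm:core}
There is an absolute constant $c_2$ such that the following holds. Let $V$ be a symmetric B-DMC with positive transition probabilities and $I(V)>0$. For every $\epsilon<\epsilon_0(V)$, there is a code with a deterministic encoder and decoder, of length between $\epsilon^{-4}$ and $\epsilon^{-c_2}$, with rate at least $I(V)-O_V(\epsilon\log^2(1/\epsilon))$ and maximal error probability at most $3\epsilon$ over $\cW_V$. Its description size and its encoding and decoding complexities are $\epsilon^{-O_V(1)}$. A randomized algorithm of the same complexity produces such a code with probability at least $1-e^{-1/\epsilon}$.
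\end{theorem}
\begin{IEEEproof}
Each block carries $\log M\geq\ell I-\omega-1/n$ nats through its number. By \eqref{eq:R}, each of the $T^2-T+1$ full rounds carries between $K(D\omega-\epsilon\ell^3-\gamma)$ and $KD\omega$ nats. Dividing by $n=T^2KD\ell$ shows that the rate is at least $I-\epsilon\ell^2$ and that there are at most $e^n$ messages.

Draw $3n$ independent tables. The encoder uses the first one that passes the admissibility test. It announces the index of this table in a prefix, repeating each bit $\ell$ times. The prefix has length $O(\ell^2)$. By Lemma \ref{lem:couple}, decoding it with the metric of $V$ fails with negligible probability.

The test takes $e^{O(\ell)}$ operations. The outputs and extreme channel sequences of a block can be enumerated, and \eqref{eq:rho} is computed by a forward pass through the trellis. To compute an expectation over $S$, round the weights down to multiples of $1/(An^5)$ and convolve. This evaluates the left side of (A3) to within $\epsilon/4$. We compare the result with $Dm_i+3\epsilon/4$. Every accepted table is then admissible, and by Proposition \ref{prop:adm} a table is accepted with probability at least $1/2$.

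The probability that some message has no accepted table is at most $e^n2^{-3n}$. Next, sum Proposition \ref{prop:rel} over the tables, the messages, and the at most $2^{|\cY|n}$ extreme channel sequences. Except with probability $e^{O(n)-n^2}$, every admissible table has error probability at most $11\epsilon^2$ for its message under every sequence. Fix tables with both properties.

It remains to remove the decoder's randomness. Draw $n^2$ independent collections of rounding variables. By Hoeffding's inequality and the same union bound, except with probability $e^{O(n)-2\epsilon^2n^2}$, the error probability averaged over these collections is at most $11\epsilon^2+\epsilon$ in all cases. Fix the collections, run all $n^2$ decoders, and output a most frequent result. This is wrong only if at least half of the decoders are wrong. Including the prefix, the error probability is at most $3\epsilon$.

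All tables and computations have size $e^{O(\ell)}=\epsilon^{-O_V(1)}$. Since $n\geq\epsilon^{-4}$, the construction fails with probability below $e^{-1/\epsilon}$. The length bound holds with $c_2=4+4c_1$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $V$ be a symmetric B-DMC with positive transition probabilities and $I(V)>0$. For every $N\geq N_0(V)$, there is a deterministic code of length $N$ with rate at least $I(V)-N^{-c}$ and maximal error probability at most $e^{-N^c}$ over $\cW_V$. Encoding and decoding take $N^{O_V(1)}$ operations. A randomized algorithm of the same complexity produces such a code with probability at least $1-e^{-N^c}$. In particular, this applies to Example \ref{ex:bsc} for every $p\in(0,1/2)$.
\end{theorem}
\begin{IEEEproof}
Take the code of Theorem \ref{thm:core} with $\epsilon=N^{-1/(c_2+3)}$. At least $\epsilon^{-3}/2$ copies fit into $N$ channel uses; let $L$ be their number. Reduce its message set to a power of two, losing at most one bit. The set still has more than $L$ elements.

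Concatenate with a Reed--Solomon code of length $L$ that has $\lceil8\epsilon L\rceil$ check symbols. For a fixed message and channel sequence, the copies fail independently, each with probability at most $3\epsilon$. More than $4\epsilon L$ of them fail with probability at most $e^{-2\epsilon^2L}\leq e^{-1/\epsilon}$. The total loss in rate is $O_V(\epsilon\log^2(1/\epsilon))\leq\sqrt\epsilon$. Take $c=1/(2c_2+6)$.
\end{IEEEproof}

\section{Discussions}\label{sec:dis}
We close with remarks on the code construction. Randomness is used only to draw the code, which may then be made public. The encoder checks a table against its own message, but we do not know how to certify in polynomial time that the sampled tables serve all messages and channel sequences. An explicit construction, or a linear one, remains open. The exponents have not been optimized and are far from practical values.

As in \cite{alsan}, the worst channel $V$ is the decoder's only model of the physical channel. The decoder never estimates the $W_i$. The pilots of Proposition \ref{prop:outer} estimate the score channel of one round, and they can do so because all layers of that round involve the same blocks.

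The main use of the restriction to $\cW_V$ is the coupling in Lemma \ref{lem:couple}, which makes $V$ the worst channel at each age separately. The one-sided condition $I(W,V)\geq I(V)$ controls only the sum over the ages for a fixed channel sequence, whereas the adversary may use different sequences in different cohorts. We have not obtained a polynomial gap for general one-sided classes under maximal error. The proof also requires the channel sequence to be chosen before the noise is drawn, so it does not cover an adversary who observes the noise.

\begin{thebibliography}{99}
\bibitem{arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.
\bibitem{gx} V. Guruswami and P. Xia, ``Polar codes: Speed of polarization and polynomial gap to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 1, 2015.
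\bibitem{hau} S. H. Hassani, K. Alishahi, and R. Urbanke, ``Finite-length scaling for polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 10, 2014.
\bibitem{forney} G. D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{alsan} M. Alsan, ``Universal polar decoding with channel knowledge at the encoder,'' arXiv:1311.7590, 2013.
\bibitem{az} E. Abbe and L. Zheng, ``Linear universal decoding for compound channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 12, 2010.
\bibitem{hu} S. H. Hassani and R. Urbanke, ``Universal polar codes,'' arXiv:1307.7223, 2013.
\bibitem{sw} E. \c{S}a\c{s}o\u{g}lu and L. Wang, ``Universal polarization,'' arXiv:1307.7495, 2013.
\bibitem{ln} A. Lapidoth and P. Narayan, ``Reliable communication under channel uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 6, 1998.
\bibitem{aw} R. Ahlswede and J. Wolfowitz, ``The capacity of a channel with arbitrarily varying channel probability functions and binary output alphabet,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 15, 1970.
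\bibitem{at} M. Alsan and E. Telatar, ``A simple proof of polarization and polarization for non-stationary memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 9, 2016.
\bibitem{mahdavifar} H. Mahdavifar, ``Polar coding for non-stationary channels,'' arXiv:1611.04203, 2016.
\bibitem{gs} V. Guruswami and A. Smith, ``Optimal rate code constructions for computationally simple channels,'' arXiv:1004.4017, 2010.
\bibitem{ahlswede} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 44, 1978.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``On the capacity of the arbitrarily varying channel for maximum probability of error,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 57, 1981.
\bibitem{freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, no. 1, 1975.
\bibitem{ih} H. Imai and S. Hirakawa, ``A new multilevel coding method using error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, no. 3, 1977.
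\bibitem{vh} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, no. 4, 1994.
\bibitem{viterbi} A. J. Viterbi, ``Error bounds for convolutional codes and an asymptotically optimum decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, no. 2, 1967.
\end{thebibliography}
\end{document}
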